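\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\myqed}{\hfill\mbox{$\diamond$}}
\newcommand{\like}{\textsc{Like}}
\newcommand{\prio}{\textsc{Priority}}
\newcommand{\rp}{\textsc{Random Priority}}

\begin{document}

\title{Strategy-Proof and Non-Wasteful Online Fair Division with Submodular Utilities Is Dictatorial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategy-Proof Online Fair Division with Submodular Utilities}
\institute{}
\maketitle

\begin{abstract}
We study online fair division when an unknown number of indivisible items arrive in sequence and agents have monotone submodular utilities. We characterize the randomized online mechanisms that are non-wasteful and strategy-proof in expectation. Up to the allocation of items that nobody likes, they are exactly the online mechanisms that act as a random sequential dictatorship for each number of items. Only one of them treats equals equally: Random Priority, known in online matching as Ranking. Both results also hold on the smaller domain of submodular utilities with 0/1 marginals. Neither assumes non-bossiness, neutrality or Pareto efficiency. It follows that the best approximation of envy-freeness ex ante by such a mechanism is exactly $1/2$, and that every such mechanism gives all items to a single agent whenever all marginals are positive.
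\end{abstract}

\section{Introduction}

Many allocation decisions cannot wait. A food bank passes on a donation before it knows what tomorrow will bring, and a computing centre assigns a free machine before it knows when the next one will be released. Two requirements are natural here. A mechanism should be \emph{non-wasteful}: an item should go to an agent who has some use for it, if there is one. It should also be \emph{strategy-proof}: no agent should gain by lying, whatever they know about the future. With additive utilities, both are easy to meet. The \like\ mechanism holds a fresh lottery for each item among the interested agents, and it is envy-free ex ante as well \cite{aagw}. With general monotone utilities, Aleksandrov and Walsh \cite{aw} proved that the two requirements are incompatible.

Their proof relies on a complementarity between items, and they left submodular utilities for future work. These model diminishing returns, as when a charity needs one refrigerator but not two. On this domain the two requirements can be met, because we can fix an order of the agents and give each item to the first agent who wants it. However, the first agent may then take everything. In this paper, we ask what else is possible. A mechanism could, for example, redraw priorities, compensate past losers, or use the bids of some agents to settle conflicts between others. Since we only ask for strategy-proofness in expectation, it could also offset a gain from lying in one outcome by a loss in another.

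We give a complete answer when the number of items is unknown. Disregarding items that nobody likes, an online mechanism is non-wasteful and strategy-proof iff it is a \emph{random sequential dictatorship} for each number of items (Theorems~\ref{thm:if} and~\ref{thm:main}). That is, a single random order governs all items, and the lottery for each position depends only on the agents in earlier positions and their reports. If equals are treated equally, the order is uniformly random (Theorem~\ref{thm:rp}). These results hold for all submodular utilities, and also for those with 0/1 marginals. We then determine how fair such mechanisms can be (Theorem~\ref{thm:envy}). Finally, we consider known horizons, small violations of the axioms with 0/1 marginals, and payments with general submodular utilities.

\section{Related Work}

The closest work is by Aleksandrov and Walsh. Besides the impossibility above \cite{aw}, they characterized non-wasteful strategy-proof mechanisms for additive utilities, and studied online versions of serial dictatorship and random priority \cite{aw2}. On that domain, items can be allocated independently, so the axioms do not force a common order. With 0/1 marginals, random priority is the \textsc{Ranking} algorithm of Karp, Vazirani and Vazirani \cite{kvv}, which Hathcock et al.\ \cite{hathcock} extended to matroids. Feldman et al.\ \cite{feldman} observed that, in online matching, agents cannot gain from misreporting their desired items to such algorithms. Our contribution is the converse.

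The model for our main result is Gibbard's characterization of strategy-proof randomized voting rules \cite{gibbard}. It does not apply to allocation, where agents care only about their own bundles. In offline allocation, P\'apai \cite{papai} and Hatfield \cite{hatfield} derived sequential dictatorships for mechanisms that are deterministic, Pareto efficient and non-bossy. We make none of these assumptions. In offline house allocation, Basteck and Ehlers \cite{basteck} showed that strategy-proofness, efficiency ex post and equal treatment do \emph{not} characterize random priority. Characterizations are available there under the stronger axiom of obvious strategy-proofness \cite{miyashita,pycia}. By comparison, ordinary strategy-proofness suffices in our setting. The contrast is sharpest for submodular utilities with 0/1 marginals. Offline, Babaioff, Ezra and Feige \cite{bef} gave a strategy-proof mechanism for them that maximizes welfare and is envy-free up to any item.

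There is also work on auctions with online supply. Devanur, Sivan and Syrgkanis \cite{devanur} and Feldman et al.\ \cite{feldman} use possible future items to constrain present decisions, as we do. They obtain limits on welfare, whereas we identify the mechanisms.

\section{Submodular and Online Fair Division}

There are agents $[n]=\{1,\ldots,n\}$ with $n\geq 2$. Items $O=\{o_1,\ldots,o_m\}$ arrive in this order, and $O_j=\{o_1,\ldots,o_j\}$. A \emph{utility} is a monotone function $v:2^O\to\mathbb{R}_{\geq 0}$ with $v(\emptyset)=0$. We write $S+o$ for $S\cup\{o\}$, and $v(o\mid S)=v(S+o)-v(S)$ for a \emph{marginal}. A set function is \emph{submodular} if $v(o\mid S)\geq v(o\mid T)$ whenever $S\subseteq T$ and $o\notin T$.

Throughout, $\D$ is one of two domains: all submodular utilities, or the submodular utilities with 0/1 marginals (i.e.\ matroid rank functions). True and reported utilities lie in $\D$. Unless stated otherwise, each result holds for both domains. Each domain is closed under restricting and reordering the items, and under adding utilities defined on disjoint sets of items.

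An agent \emph{ignores} an item if all their marginals for it are $0$. To \emph{make} an agent with utility $v$ ignore a set $X$, we replace $v$ by $S\mapsto v(S\setminus X)$. An item $o$ is a \emph{unit item} for $v$ if $v(o\mid S)=1$ whenever $o\notin S$.

A \emph{problem} is a profile $u=(u_1,\ldots,u_n)$ of utilities on $O$. An \emph{allocation} $\pi=(\pi_1,\ldots,\pi_n)$ consists of disjoint subsets of $O$. A \emph{mechanism} maps each problem, with any number of items, to a distribution $\Prob_u$ over allocations. It is \emph{online} if the distribution of the allocation of $O_j$ depends only on the restrictions of the utilities to $O_j$. In particular, appending items to a problem does not change how the original items are allocated.

\section{Axiomatic Properties}

Given an allocation $\pi$, agent $i$ \emph{likes} $o_j$ if $u_i(o_j\mid\pi_i\cap O_{j-1})>0$. An item is \emph{unwanted} if nobody likes it.

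\begin{definition}[Non-wastefulness, NW]
A mechanism is \emph{NW} if, in every problem and with probability $1$, each item that some agent likes goes to an agent who likes it.
\end{definition}

\begin{definition}[Strategy-proofness, SP]
A mechanism is \emph{SP} if $\E_u\,u_i(\pi_i)\geq\E_{(x,u_{-i})}\,u_i(\pi_i)$ for every problem $u$, agent $i$ and report $x\in\D$.
\end{definition}

\begin{definition}[Equal treatment of equals, ETE]
A mechanism satisfies \emph{ETE} if $u_i=u_k$ implies $\E_u\,u_i(\pi_i)=\E_u\,u_k(\pi_k)$.
\end{definition}

\begin{definition}[Envy-freeness ex ante, EFA]
A mechanism is \emph{$\alpha$-EFA} if $\E_u\,u_i(\pi_i)\geq\alpha\,\E_u\,u_i(\pi_k)$ for all $u$, $i$ and $k$.
\end{definition}

The mechanisms of \cite{aw} only ask for marginal bids, so they are special cases of ours. Their notion of strategy-proofness implies ours, since bidding according to a false utility is one way to misreport marginals.

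The axioms NW and SP say nothing useful about unwanted items. To \emph{trim} a mechanism, we discard these items from its allocations. By submodularity, an item with zero marginal for a bundle has zero marginal for every larger bundle. Trimming therefore changes neither who likes an item nor the utility of a sincere agent, and it cannot raise the utility of a lying agent. Hence it preserves NW, SP, ETE and being online. In a trimmed NW mechanism, agents only receive items that they like.

\section{Strategy-Proof Mechanisms}

We begin with the mechanisms that appear in the characterization. A \emph{list} is a possibly empty sequence $s$ of fewer than $n$ distinct agents, and $u_s$ denotes the utilities of these agents.

\begin{quote}
\prio$(\sigma)$: Given an order $\sigma$ of the agents, each item goes to the first agent in $\sigma$ who likes it. Unwanted items are discarded.
\end{quote}

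\begin{quote}
\textsc{Random Sequential Dictatorship} for $m$ items: For each list $s$ and each $u_s$, fix a distribution $q(\cdot\mid s,u_s)$ over the agents outside $s$. Build an order $\sigma$ from the empty list by repeatedly appending an agent drawn from $q(\cdot\mid s,u_s)$, where $s$ is the current list. Return \prio$(\sigma)$.
\end{quote}

\rp\ is the case in which every $q(\cdot\mid s,u_s)$ is uniform. We say that a mechanism \emph{is} one of these if, once trimmed, it returns the same distributions over allocations. The rules $q$ may depend on $m$, and not every choice of them gives an online mechanism. Dependence on reports is possible, though. For example, agent 1 can come first and $u_1(\{o_1\})$ can determine the order of the others.

We write $L_i$ for the list of agents before $i$ in $\sigma$. We will often use that, in \prio$(\sigma)$, the bundles of the first few agents depend only on their order and their utilities.

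\begin{theorem}\label{thm:if}
A mechanism on $\D$ that is a random sequential dictatorship for each number of items is NW and SP.
\end{theorem}

\begin{proof}
NW is immediate. Let $R_i$ be the set of items that the agents in $L_i$ do not take in \prio$(\sigma)$. Both the probability of $L_i=s$ and the resulting set $R_i$ depend only on $s$ and $u_s$. Hence the distribution of $R_i$ does not depend on the report of $i$. Whatever $i$ reports, their bundle lies in $R_i$, even if it includes unwanted items. If $i$ is sincere, each item of $R_i$ that they do not take has zero marginal for them, so they obtain $u_i(R_i)$. \myqed
\end{proof}

\rp\ needs only marginal bids, and the same argument shows that it also resists the adaptive manipulations allowed in \cite{aw}. We now turn to the converse. An example shows the two effects behind it.

\begin{example}
There are two agents and three items. Agent 2 has utility $1$ for holding at least one of $o_1,o_2$, and ignores $o_3$. Agent 1 has utility $1$ for $o_2$, plus $1$ for holding at least one of $o_1,o_3$. Suppose that agent 1 pretends to ignore $o_1$. An NW mechanism then gives $o_1$ to agent 2, who loses interest in $o_2$, and agent 1 obtains utility $2$. By SP, a sincere agent 1 must therefore always get $o_2$, even after winning $o_1$. Thus a later duplicate erases the value of an earlier item, and the winner of one conflict must win the next. \myqed
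\end{example}

For the lemmas below, we fix a trimmed online mechanism that is NW and SP. Claims about its allocations hold with probability $1$. We will append items whose allocation reveals an order of the agents, and then show that the earlier items were already allocated according to this order.

\subsection{The Effect of an Agent's Own Report}

The \emph{closure} of $S$ under $v\in\D$ is $\cl_v(S)=\{o: v(o\mid S)=0\}$. It contains $S$, grows with $S$, and is idempotent. A set is \emph{closed} if it equals its closure. A property of a bundle $S$ is \emph{visible} to $v$ if it depends only on $\cl_v(S)$. For example, holding a given unit item is visible. We write $w\preceq v$ if every marginal of $w$ is at most the corresponding marginal of $v$.

We need two ways to extend a utility to new items. Both are classical. For matroids, they are Higgs's construction for quotients and the principal extension (see \cite{lovasz} and \cite[Ch.~7]{oxley}).

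\begin{lemma}\label{lem:ext}
Let $v\in\D$ be a utility on $O$.
\begin{enumerate}
\item[(a)] Let $w\in\D$ with $w\preceq v$, and let $Z$ be a set of $|O|$ new items. There are a constant $K$ and an extension $v'\in\D$ of $v$ with $v'(S\cup Z)=w(S)+K$ for all $S\subseteq O$.
\item[(b)] Let $Y\subseteq O$, and let $e$ be a new item. There is an extension $v'\in\D$ of $v$ such that, for all $S\subseteq O$, $v'(e\mid S)>0$ iff $Y\not\subseteq\cl_v(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f$ and $g$ are submodular and $f-g$ is monotone, then $\min\{f,g\}$ is submodular. Indeed, the only non-trivial case follows from
\[
f(S)+g(T)\geq f(S\cap T)+f(S\cup T)-f(T)+g(T)\geq f(S\cap T)+g(S\cup T).
\]
Taking a minimum also preserves monotonicity and 0/1 marginals.

(a) Let $\lambda=\max\{1,\max_o v(\{o\})\}$ and $K=\lambda|Z|\geq v(O)$. Note that $\lambda=1$ with 0/1 marginals. For $S\subseteq O$ and $Z'\subseteq Z$, put
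\[
v'(S\cup Z')=\min\{v(S)+\lambda|Z'|,\ w(S)+K\}.
\]
This lies in $\D$ by the above. It equals $v(S)$ if $Z'=\emptyset$ and, as $w\leq v$, it equals $w(S)+K$ if $Z'=Z$.

(b) Put $v'(S+e)=\min\{v(S)+1,\,v(S\cup Y)\}$. Since $v(S\cup Y)-v(S)$ is non-increasing in $S$, this is monotone and submodular in $S$. The marginal $v'(e\mid S)=\min\{1,v(S\cup Y)-v(S)\}$ is non-negative and non-increasing in $S$, so $v'\in\D$. This marginal is $0$ iff $Y\subseteq\cl_v(S)$. \myqed
\end{proof}

Future items can thus turn $v$ into any $w\preceq v$. The report $v$ must therefore be optimal for all these utilities at once.

\begin{lemma}\label{lem:own}
Fix an agent $i$ and the utilities of the others. Let $\E_v$ and $\Prob_v$ refer to the problem in which $i$ reports $v$. Let $v,w,x\in\D$.
\begin{enumerate}
\item[(a)] If $w\preceq v$, then $\E_v\,w(\pi_i)\geq\E_x\,w(\pi_i)$.
\item[(b)] A property of $\pi_i$ that is visible to both $v$ and $x$ has the same probability under $\Prob_v$ and $\Prob_x$.
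\end{enumerate}
\end{lemma}

\begin{proof}
(a) Append the items $Z$ of Lemma~\ref{lem:ext}(a), let the other agents ignore them, and let $i$ have utility $v'$. If $i$ is sincere, then each item of $Z$ goes to $i$ or has zero marginal for $i$, by NW. Their utility is thus $v'((\pi_i\cap O)\cup Z)$. As the mechanism is online, its expectation is $\E_v\,w(\pi_i)+K$. If $i$ instead reports $x$ on $O$ and declares the items of $Z$ to be unit items, they get all of $Z$ and their expected utility is $\E_x\,w(\pi_i)+K$. The claim follows from SP.

(b) Let $y(S)=|S|$. Let $F$ be closed under $v$, and let $w_F(S)$ be $0$ if $S\subseteq F$ and $1$ otherwise. If $w_F(o\mid S)=1$, then $S\subseteq F$ and $o\notin F$, so $v(o\mid S)\geq v(o\mid F)>0$. Hence $\varepsilon w_F\preceq v$ and $\varepsilon w_F\preceq y$ for some $\varepsilon>0$. With 0/1 marginals we take $\varepsilon=1$, so $\varepsilon w_F\in\D$ in both domains. Two applications of (a) give $\Prob_v(\pi_i\subseteq F)=\Prob_y(\pi_i\subseteq F)$.

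Now $\pi_i\subseteq F$ iff $\cl_v(\pi_i)\subseteq F$. By induction over the closed sets, $\cl_v(\pi_i)$ has the same distribution under $\Prob_v$ and $\Prob_y$. Likewise, $\cl_x(\pi_i)$ has the same distribution under $\Prob_x$ and $\Prob_y$. Both probabilities in the claim therefore equal the one under $\Prob_y$. \myqed
\end{proof}

\subsection{Duels}

An item is a \emph{duel} between agents $i$ and $k$ if it is a unit item for both and all other agents ignore it. By NW, one of the two wins it. The next lemma is the key step. It says that the loser of a duel has no influence on anything visible to the winner.

\begin{lemma}\label{lem:duel}
\begin{enumerate}
\item[(a)] In any problem, all duels between $i$ and $k$ have the same winner.
\item[(b)] Let problems $u$ and $u'$ differ only in the utility of $k$, and let $e$ be a duel between $i$ and $k$ in both. For each property $E$ of $\pi_i$ that is visible to $u_i$,
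\[
\Prob_u(E,\ e\in\pi_i)=\Prob_{u'}(E,\ e\in\pi_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (b) when $e$ arrives last. Let $O$ be the set of earlier items, and $v$ the restriction of $u_i$ to $O$. Then $\cl_{u_i}(\pi_i)=\cl_v(\pi_i\cap O)\cup(\pi_i\cap\{e\})$. Fix $Y\subseteq O$, and let $G$ be the event $Y\not\subseteq\cl_v(\pi_i\cap O)$. Take $v'$ from Lemma~\ref{lem:ext}(b), and let $\hat u=(v',u_{-i})$.

As the mechanism is online, $\Prob_u(G)=\Prob_{\hat u}(G)$. The event ``$G$ and $e\notin\pi_i$'' is visible to $u_i$. It is also visible to $v'$, as it says that $e\notin\cl_{v'}(\pi_i)$. By Lemma~\ref{lem:own}(b), it has the same probability in $u$ and $\hat u$. Subtracting gives
\[
\Prob_u(G,\ e\in\pi_i)=\Prob_{\hat u}(G,\ e\in\pi_i)=1-\Prob_{\hat u}(e\in\pi_k).
\]
The last equality holds because, in $\hat u$, item $e$ goes to $i$ or $k$, and $i$ likes it only if $G$ occurs.

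Since $e$ is a unit item for both $u_k$ and $u'_k$, Lemma~\ref{lem:own}(b) shows that the right-hand side is unchanged when $u'_k$ replaces $u_k$. The same holds for $\Prob_u(e\in\pi_i)=1-\Prob_u(e\in\pi_k)$. Hence the probability of ``$Y\subseteq\cl_v(\pi_i\cap O)$ and $e\in\pi_i$'' is the same in $u$ and $u'$, for every $Y$. By downward induction on $Y$, so is the probability of ``$Y=\cl_v(\pi_i\cap O)$ and $e\in\pi_i$''. This proves (b) when $e$ is last.

For (a), let the duel $e$ arrive before the duel $e'$. As the mechanism is online, we may assume that $e'$ is last. If we make $k$ ignore $e$, then $i$ gets $e$ for sure. By the case just proved, $\Prob(e\notin\pi_i,\ e'\in\pi_i)=0$ in the original problem too. Exchanging $i$ and $k$ completes (a).

For (b) in general, append a new duel $e'$ between $i$ and $k$ to both problems. The property $E$ of the original items remains visible. By (a), $i$ wins $e$ iff they win $e'$, and $e'$ is last. \myqed
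\end{proof}

\subsection{Revealing an Order}

We now define the \emph{test items}, which arrive in three groups.
\begin{enumerate}
\item For each pair of agents $a,b$, there is a duel $e_{ab}=e_{ba}$ between them.
\item For each ordered triple $(a,b,i)$ of distinct agents, there is an item $d_{abi}$.
\item For each such triple, there is an item $g_{abi}$.
\end{enumerate}
Item $d_{abi}$ is a unit item for $b$, and $g_{abi}$ is a unit item for $i$. Agent $a$ gains $1$ from holding at least one of $d_{abi}$ and $g_{abi}$. An agent's \emph{test utility} is the sum of these contributions and those of their duels. A problem is \emph{tested} if it contains the test items and each agent's utility is their test utility plus some utility in $\D$ on the other items. The other items may arrive at any time. We say that $a$ \emph{beats} $b$ if $a$ wins $e_{ab}$.

\begin{lemma}\label{lem:order}
In a tested problem, ``beats'' is a linear order $\sigma$, with winners first. Moreover, if $a$ and $b$ both beat $i$, then $i$ gets $g_{abi}$ iff $a$ beats $b$.
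\end{lemma}

\begin{proof}
Fix $(a,b,i)$, and write $d=d_{abi}$ and $g=g_{abi}$. If we cut the problem off before the third group, then $d$ is a duel between $a$ and $b$. By Lemma~\ref{lem:duel}(a), $a$ gets $d$ iff $a$ beats $b$.

We claim that, when $a$ beats $i$, agent $i$ gets $g$ iff $a$ beats $b$. If $a$ beats $b$, then $a$ holds $d$, so only $i$ likes $g$ and $i$ gets it. For the converse, make $i$ ignore $g$. Only $a$ can then like $g$, so $g\in\cl_{u_a}(\pi_a)$ for sure. By Lemma~\ref{lem:duel}(b), the event ``$a$ beats $i$ and $g\notin\cl_{u_a}(\pi_a)$'' has probability $0$ in the original problem. Thus $a$ holds $d$ or $g$ whenever $a$ beats $i$. If also $b$ beats $a$, then $a$ holds $g$. This proves the claim, and with it the second statement.

Next, make $b$ ignore $d$. Then $a$ gets $d$ and $i$ gets $g$ for sure. By Lemma~\ref{lem:duel}(b), in the original problem $i$ gets $g$ whenever $i$ beats $b$. Together with the claim, this rules out that $i$ beats $b$, $b$ beats $a$ and $a$ beats $i$. A tournament without 3-cycles is a linear order. \myqed
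\end{proof}

In a tested problem, $L_i$ refers to this order $\sigma$. Agent $i$ can read $L_i$ off their own unit items. The items $e_{ai}$ show who is in $L_i$, and the items $g_{abi}$ show in which order.

\begin{lemma}\label{lem:local}
Let $s$ be a list and $i\notin s$. Let $u,u'$ be tested problems on the same items, with the same test items, such that $u_s=u'_s$.
\begin{enumerate}
\item[(a)] If $u_i=u'_i$ and $E$ is a property of $\pi_i$ that is visible to $u_i$, then $\Prob_u(E,\ L_i=s)=\Prob_{u'}(E,\ L_i=s)$.
\item[(b)] In any case, $\Prob_u(L_i=s)=\Prob_{u'}(L_i=s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, $L_i=s$ is equivalent to a condition on the unit test items in $\pi_i$, and this condition is the same in every tested problem. It is visible to the utility of $i$, and it requires $e_{ik}\in\pi_i$ for each $k\neq i$ outside $s$. By Lemma~\ref{lem:duel}(b), we can change the utilities of these agents $k$ one at a time. This gives (a). For (b), we also change the utility of $i$, using Lemma~\ref{lem:own}(b). \myqed
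\end{proof}

\subsection{The Characterization}

It remains to connect $\sigma$ with the other items. The difficulty is that a later item can hide from the closure whether an agent won an earlier one. We deal with this by replaying the earlier items. A \emph{block} of a tested problem is a set $C$ of non-test items such that $u_i(S)=u_i(S\cap C)+u_i(S\setminus C)$ for all $i$ and $S$. Whether an agent likes an item of a block depends only on what they hold from this block.

\begin{lemma}\label{lem:block}
In a tested problem, each block $C$ is allocated as \prio$(\sigma)$ would allocate the items of $C$ on their own.
\end{lemma}

\begin{proof}
We show by induction on $t$ that the claim holds for the first $t$ items of every block of every tested problem. The case $t=0$ is trivial. Let $C_t$ consist of the first $t$ items of $C$, and let $c$ be the last of them. By the hypothesis, the same agents like $c$ under the mechanism and under \prio$(\sigma)$. If there are none, both discard $c$. So fix an agent $i$ and a list $s$ such that \prio$(\sigma)$ gives $c$ to $i$ when $L_i=s$. We must show that $L_i=s$ implies $c\in\pi_i$.

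\emph{Case 1: Agent $i$ ignores $C\setminus C_t$.} Obtain $u'$ by making each agent $k\neq i$ outside $s$ ignore $C$. This is a tested problem with block $C$. By the hypothesis for $u'$, if $L_i=s$, then $i$ is the only agent who likes $c$, and so gets it. Hence the event ``$L_i=s$ and $c\notin\cl_{u_i}(\pi_i)$'' has probability $0$ in $u'$. By Lemma~\ref{lem:local}(a), it has probability $0$ in $u$. When $L_i=s$ in $u$, agent $i$ likes $c$, and they ignore the later items of the block. Therefore $c\in\cl_{u_i}(\pi_i)$ implies $c\in\pi_i$.

Case 1 completes the inductive step for all blocks with exactly $t$ items.

\emph{Case 2: The general case.} Append a copy $C'$ of $C_t$ as a new block, and let $f$ be the copy of $c$. Each agent other than $i$ has the same utility on $C'$ as on $C_t$. For agent $i$, item $f$ is a unit item and the rest of $C'$ is ignored. As the mechanism is online, it suffices to argue in this longer problem. Let $v$ be the utility of $i$ in it, and obtain $x$ from $v$ by making $i$ ignore $C\setminus C_t$.

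With either report, the problem is tested and $C'$ is a block with exactly $t$ items. So $C'$ is allocated by \prio$(\sigma)$, and with either report
\begin{equation}\label{eq:copy}
f\in\pi_i\quad\text{iff}\quad\text{no agent in $L_i$ takes $c$ in \prio$(\sigma)$.}
\end{equation}
Define two utilities by
\[
y(S)=v(S\cap C_t),\qquad
w(S)=\begin{cases} y(S+c)&\text{if } f\in S,\\ y(S)&\text{otherwise.}\end{cases}
\]
Both lie in $\D$, as $w$ merely treats $f$ as a duplicate of $c$. We have $y\preceq v$. On the items of $C_t$, the marginals of $w$ are at most those of $y$, which equal those of $x$. The marginals of $w$ for $f$ are at most $v(\{c\})$, and $w$ ignores all other items. Hence $\varepsilon w\preceq x$ for $\varepsilon=1/\max\{1,v(\{c\})\}$, which is $1$ with 0/1 marginals.

Suppose that $i$ reports $x$ and gets $f$. By (\ref{eq:copy}), either $i$ does not like $c$, or \prio$(\sigma)$ gives $c$ to $i$. In the latter case, $i$ gets $c$ by Case 1. Either way, $y(c\mid\pi_i)=0$. Thus $w(\pi_i)=y(\pi_i)$ always holds under the report $x$. Using Lemma~\ref{lem:own}(a) twice, we obtain
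\[
\E_v\,w(\pi_i)\ \leq\ \E_x\,w(\pi_i)\ =\ \E_x\,y(\pi_i)\ \leq\ \E_v\,y(\pi_i).
\]
Since $w\geq y$, we have $w(\pi_i)=y(\pi_i)$ under the report $v$ as well.

Finally, let $i$ report $v$ and let $L_i=s$. By (\ref{eq:copy}), $i$ gets $f$. Hence $v(c\mid\pi_i\cap C_t)=0$. As $i$ likes $c$, this forces $c\in\pi_i$. \myqed
\end{proof}

We can now prove the converse of Theorem~\ref{thm:if}.

\begin{theorem}\label{thm:main}
With submodular utilities, or submodular utilities with 0/1 marginals, every online mechanism that is NW and SP is a random sequential dictatorship for each number of items.
\end{theorem}

\begin{proof}
Trim the mechanism and fix $m$. Append the test items to a problem $u$ with $m$ items. This does not change the distribution of the allocation of $O_m$, and $O_m$ becomes a block. By Lemma~\ref{lem:block}, it is allocated by \prio$(\sigma)$. By Lemma~\ref{lem:local}(b), the probability of $L_i=s$ is a function $p(i,s,u_s)$ of $i$, $s$ and $u_s$ alone. Put
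\[
q(i\mid s,u_s)=\frac{p(i,s,u_s)}{\sum_{k\notin s}p(k,s,u_s)},
\]
and choose $q(\cdot\mid s,u_s)$ arbitrarily if the denominator is $0$. The denominator is the probability that $\sigma$ begins with $s$. The numerator is the probability that it begins with $s$ followed by $i$. By the chain rule, $\sigma$ has the distribution generated by $q$. \myqed
\end{proof}

Both axioms are needed. Giving each item to a uniformly random agent is SP but not NW. Giving it to a uniformly random agent who likes it is NW but not SP.

\section{Fairness and Efficiency}

\subsection{Equal Treatment}

A random sequential dictatorship can favour some agents, and it can let early agents choose their successors. Equal treatment removes all of this freedom. It only constrains the expected utilities of identical agents, yet it determines the whole distribution over allocations.

\begin{theorem}\label{thm:rp}
With submodular utilities, or submodular utilities with 0/1 marginals, an online mechanism satisfies NW, SP and ETE iff it is \rp.
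\end{theorem}

\begin{proof}
\rp\ satisfies the axioms by Theorem~\ref{thm:if} and symmetry. For the converse, fix a problem $u$. For each list $s=(s_1,\ldots,s_r)$, append new items $d^s_a$ for $1\leq a<r$, followed by a new item $h^s$. For each $a<r$, let $d^s_a$ be a unit item for $s_{a+1}$, and let $s_a$ gain $1$ from holding at least one of $d^s_a$ and $h^s$. Adding these terms to $u$ gives a problem $\bar u$. Suppose that an order begins with the members of $s$ in some arrangement. In \prio, agent $s_a$ likes $h^s$ iff they come after $s_{a+1}$. So the members of $s$ leave $h^s$ iff their arrangement is $s$ itself.

Apply Theorem~\ref{thm:main} to the number of items in $\bar u$, and let $q$ be the resulting rules. We show by induction on $|s|$ that $q(\cdot\mid s,\bar u_s)$ is uniform. Keep the utilities $\bar u_s$. Let each agent outside $s$ have $h^s$ as a unit item and ignore everything else. Such an agent $k$ gets $h^s$ iff $L_k$ contains only members of $s$ and these leave $h^s$. The expected utility of $k$ is therefore
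\[
\Prob(\sigma\text{ begins with }s)\cdot q(k\mid s,\bar u_s)+\sum_{s'}\Prob(L_k=s'),
\]
where $s'$ ranges over the lists of members of $s$ that are shorter than $s$ and leave $h^s$. By the hypothesis, the sum is the same for all $k\notin s$, and $\sigma$ begins with $s$ with positive probability. By ETE, $q(k\mid s,\bar u_s)$ is the same for all $k\notin s$.

Hence the mechanism agrees with \rp\ on $\bar u$. As both are online, they agree on $u$. \myqed
\end{proof}

With 0/1 marginals, the axioms even imply a welfare guarantee. Hathcock et al.\ \cite[Theorem~1.4]{hathcock} proved that \rp\ obtains in expectation at least $1-1/e$ of the maximum sum of utilities on this domain. No online algorithm guarantees a larger fraction for all $n$ \cite{kvv}. Thus NW, SP and ETE force the optimal competitive ratio.

\subsection{Envy-Freeness}

We next determine how much envy is unavoidable, ex post and ex ante. The positive part uses a familiar exchange argument for random priority (cf.\ \cite{connor,fmnp}).

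\begin{theorem}\label{thm:envy}
Consider an online mechanism on $\D$ that is NW and SP.
\begin{enumerate}
\item[(a)] In each problem with positive marginals, it gives all items to one agent with probability $1$.
\item[(b)] It is not $\alpha$-EFA for any $\alpha>1/2$.
\end{enumerate}
Moreover, \rp\ is $1/2$-EFA.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:main}. In (a), the first agent in $\sigma$ likes every item.

For (b), take two items, and let agents $3,\ldots,n$ ignore both. The probability that agent 1 precedes agent 2 is the sum of $\Prob(L_1=s)$ over the lists $s$ containing neither of them. So it does not depend on $u_1$ or $u_2$. WLOG, it is at most $1/2$. Let $u_1(S)=\min\{|S|,1\}$ and $u_2(S)=|S|$. Agent 1 gets an item only when they precede agent 2, whereas agent 2 always gets $o_2$. Hence $\E\,u_1(\pi_1)\leq 1/2$ and $\E\,u_1(\pi_2)=1$.

For \rp, take $i\neq k$ and the sets $R_i,R_k$ from the proof of Theorem~\ref{thm:if}. Recall that $\pi_k\subseteq R_k$ and $u_i(\pi_i)=u_i(R_i)$. Pair each order $\sigma$ in which $i$ precedes $k$ with the order $\sigma'$ that exchanges these two agents. Then $R_k(\sigma)\subseteq R_i(\sigma)$ and $R_k(\sigma')=R_i(\sigma)$. So $u_i(R_k(\sigma))+u_i(R_k(\sigma'))\leq 2u_i(R_i(\sigma))$. Summing over the pairs gives $\E\,u_i(\pi_k)\leq 2\,\E\,u_i(\pi_i)$. \myqed
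\end{proof}

Part (a) applies even when every agent reports the additive utility $|S|$. The mere possibility of diminishing returns prevents the mechanism from sharing $m$ identical items. In particular, no such mechanism is envy-free up to any fixed number of items.

\section{Extensions}

We consider whether the characterization can be avoided by announcing the number of items, by tolerating small errors, or by using money.

\subsection{Known Horizons and Small Errors}

The proof of Theorem~\ref{thm:main} looks only a polynomial number of rounds ahead. Let $H=m^2+3m+4n^3$.

\begin{theorem}\label{thm:finite}
Fix $n$ and $m$, and consider online mechanisms for problems with at most $H$ items.
\begin{enumerate}
\item[(a)] On $\D$, each such mechanism that is NW and SP is a random sequential dictatorship for $m$ items.
\item[(b)] With submodular utilities with 0/1 marginals, for each $\delta>0$ there is $\varepsilon>0$ with the following property. Suppose that, in each problem, NW fails with probability at most $\varepsilon$ and no misreport gains more than $\varepsilon$ in expectation. Then some random sequential dictatorship is within total variation distance $\delta$ of the trimmed mechanism in every problem with $m$ items.
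\end{enumerate}
\end{theorem}

\begin{proof}
(a) We count the items used in the proof of Theorem~\ref{thm:main}. It starts with $m$ items. The test items and the extra duel in Lemma~\ref{lem:duel} number at most $2n^3$. Unwinding the induction in Lemma~\ref{lem:block} appends at most $m+(m-1)+\cdots+1$ items. Lemma~\ref{lem:own} then doubles the total, giving at most $H$.

(b) There are finitely many problems, so the online mechanisms form a compact set. If the claim fails for some $\delta$, take counterexamples with $\varepsilon\to 0$ and a convergent subsequence. Its limit is online, NW and SP, so (a) applies to it. Trimming is continuous, so the subsequence eventually comes within $\delta$ of a random sequential dictatorship. This is a contradiction. \myqed
\end{proof}

A mechanism designed for a known number $M\geq H$ of items defines one for shorter problems, by padding them with items that everyone ignores. If it is NW and SP, it therefore allocates its first $m$ items by a random sequential dictatorship. We make no claim about its later items.

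\subsection{Payments}

Suppose that the mechanism may charge or pay the agents after the last item, based on all reports. It is \emph{SP with payments} if sincere reporting always maximizes an agent's expected utility minus their expected payment. For a single item, a second-price auction has this property. On the full submodular domain, however, no NW mechanism can continue such an auction.

\begin{theorem}\label{thm:money}
On the domain of all submodular utilities, every online mechanism that is NW and SP with payments allocates by a random sequential dictatorship for each number of items.
\end{theorem}

\begin{proof}
We show that the allocation rule is SP without the payments, so that Theorem~\ref{thm:main} applies. Fix an agent $i$, the utilities of the others, and utilities $v,x$ on $O$. Append an item $z$ that the others ignore, and let $K>\max\{v(O),x(O)\}$. Extend $v$ in two ways, by $v^+(S+z)=v(S)+1$ and by $v^0(S+z)=K$. Define $x^+$ and $x^0$ likewise. All four are submodular utilities, and $i$ gets $z$ with each of these reports.

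The reports $v^+$ and $v^0$ give $i$ the same lottery, so they must have the same expected payment. The same holds for $x^+$ and $x^0$. An agent with utility $v^0$ or $x^0$ obtains $K$ from either of these two reports, so these also have the same expected payment. Hence $v^+$ and $x^+$ cost the same. As an agent with utility $v^+$ does not gain by reporting $x^+$, we get $\E_v\,v(\pi_i)\geq\E_x\,v(\pi_i)$. \myqed
\end{proof}

This result does not extend to 0/1 marginals. There, charging $1$ per item makes every trimmed NW mechanism SP with payments, since a sincere agent nets $0$ and a lying agent nets at most $0$.

\section{Conclusions}

We characterized the non-wasteful and strategy-proof online mechanisms for submodular utilities, with general or 0/1 marginals, when the number of items is unknown. Up to unwanted items, they are random sequential dictatorships, and equal treatment singles out \rp. Table~\ref{tab:summary} places these results between the known ones. Its last row uses that the utility in Theorem~1 of \cite{aw} is a maximum of two additive utilities.

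\begin{table}
\caption{Online mechanisms that are NW and SP. Key: T - theorem in this paper.}\label{tab:summary}
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
utilities & mechanisms & unique with ETE & best $\alpha$-EFA\\ \hline
additive & include \like\ \cite{aagw,aw2} & no & $1$ \cite{aagw}\\ \hline
submodular, 0/1 & dictatorial [T\ref{thm:if}, T\ref{thm:main}] & yes [T\ref{thm:rp}] & $1/2$ [T\ref{thm:envy}]\\ \hline
submodular & dictatorial [T\ref{thm:if}, T\ref{thm:main}] & yes [T\ref{thm:rp}] & $1/2$ [T\ref{thm:envy}]\\ \hline
subadditive or monotone & none \cite{aw} & -- & --\\ \hline
\end{tabular}
\end{table}

Two questions remain. Theorem~\ref{thm:finite}(b) gives no explicit rate, so we do not know how much fairness ex post is possible if agents may gain a constant factor by lying. We also do not know whether the characterization holds on smaller domains, such as utilities that count the distinct kinds of item in a bundle.

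\end{document}
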